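# Rankings That Are Both Generalized Additive and Ceteris Paribus

Claude

*Autonomous unpublished manuscript*

**Abstract.** The knowledge compilation map of Fargier, Mengel and Mengin contains two hierarchies: generalized additive utilities of arity at most $r$, and ceteris paribus statements that swap at most $k$ attributes. We ask which linear orders belong to both. Over $n$ binary attributes, there is one if and only if $\min(k,r)\ge2$ or $\max(k,r)\ge n$. With eleven values per attribute, $k=1$ and $r=3$ suffice. The intersection is rich: over binary attributes, every tie-free utility of fixed arity $r$ is a conditioning of a polynomial-size member with swaps of size 2 and arity $\max(r+2,6)$. For fixed $k\ge2$ and $r\ge6$, with both representations of a linear order given, equivalence is coNP-complete, cut counting is #P-complete, and optimization is complete for the promise version of Unique End of Potential Line. We also show that conditioning a set of preference statements can require exponential space.

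## 1 Introduction

Preferences over a combinatorial domain can be described by a utility function or by statements that say which local changes are improvements. With a generalized additive (GAI) utility, comparing two alternatives is easy, but finding an improvement of a given one is NP-hard [1]. With a consistent set of conditional preference (CP) statements, finding an improvement is easy, but comparison is PSPACE-complete [2].

Fargier, Mengel and Mengin [1] place both families on one map. They grade utilities by the arity $r$ of their terms and statements by the number $k$ of swapped attributes, and they separate the levels. This paper studies what the two hierarchies have in common. *Can a ranking of all alternatives be given by a utility of small arity, and also be generated by ceteris paribus statements with small swaps? If so, what is gained by having both representations?*

We exclude ties and free attributes, since either gives immediate examples. Counting the attributes equal to 1 is additive and is generated by swaps of size at most 2. The lexicographic order is additive and is generated by unary statements with free attributes.

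Earlier work builds compact utilities that *extend* the partial order of a CP-net [3, 4], or explains additive comparisons by sequences of small swaps [5]. Here the two orders must be equal. Closest to our constructions are the utilities of bounded arity on which local search follows exponentially long paths [6, 7]. We need an increasing path through *every* alternative. Over binary attributes and with bounded arity, single flips cannot provide this, but we show that changing two attributes at a time suffices. To our knowledge, this intersection has not been studied before.

Sections 2 and 3 give the definitions. Section 4 determines when the hierarchies meet over binary attributes. Section 5 gives a general way to compile an order into their intersection. Sections 6 and 7 apply it to queries and to conditioning. Proofs are in the appendix.

## 2 Preliminaries

Attributes take values in $\{0,1\}$, except in Proposition 3. An *alternative* gives a value to each attribute. We write $\bar w$ for the complement of a binary word $w$.

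A *linear order* is a complete and antisymmetric preorder. We always list its alternatives from worst to best, and use *successor* and *predecessor* accordingly. A *step* is a pair of consecutive alternatives. The order is *$k$-local* if every step changes at most $k$ attributes.

Given an instantiation $u$ of some attributes, the *conditioning* of $\succeq$ by $u$ is the order on the remaining attributes defined by $v\succeq^{|u}v'$ if and only if $uv\succeq uv'$.

## 3 Languages

### 3.1 Conditional preference statements

We follow the notation of [1]. In a statement $\alpha\mid V:w\ge w'$, the condition $\alpha$ is a propositional formula, and $w,w'$ are instantiations of a set $W$ that differ on every attribute. The sets $\mathrm{Var}(\alpha)$, $V$ and $W$ are disjoint. The statement *sanctions* $(o,o')$ if $o\models\alpha$, $o[W]=w$, $o'[W]=w'$, and $o,o'$ agree outside $V\cup W$.

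A set of statements represents the reflexive and transitive closure of the pairs it sanctions. CP is the language of all such sets. Its sublanguage $k$-CP⋫ requires $V=\emptyset$ and $|W|\le k$.

A CP-net [8] gives each attribute a set of parents, and a linear order on its values for each instantiation of these parents. CP-nets form a sublanguage of 1-CP⋫.

### 3.2 GAI decompositions

A formula of $\mathrm{GAI}_r$ is a sum $g$ of real-valued tables, each bearing on at most $r$ attributes. It ranks alternatives by the value of $g$. In complexity statements, $r$ is fixed and the entries are integers written in binary. Over binary attributes, such a formula can be converted in polynomial time to and from an integer polynomial of degree at most $r$.

### 3.3 The intersection

**Definition.** $\mathrm{LIN}_{k,r}$ is the language of pairs $(\varphi,g)$, with $\varphi$ in $k$-CP⋫ and $g$ in $\mathrm{GAI}_r$, such that $\varphi$ and $g$ represent the same linear order.

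As usual in knowledge compilation, the input of a query is assumed to belong to the language.

## 4 Expressiveness

The statement side of the definition has a simple meaning.

**Proposition 1.** *A linear order can be represented in $k$-CP⋫ if and only if it is $k$-local.*

**Example.** The utility $-9x_1-2x_2-x_3+5x_1x_2+2x_1x_3-2x_2x_3$ gives the order
$$100\prec101\prec111\prec110\prec011\prec010\prec001\prec000 .$$
No step changes all three attributes, so this order is representable in $\mathrm{LIN}_{2,2}$.

Such orders exist on any number of attributes, and neither constant can be lowered.

**Proposition 2.** *Let $n,k,r\ge1$. Some linear order over $n$ binary attributes is representable in $\mathrm{LIN}_{k,r}$ if and only if $\min(k,r)\ge2$ or $\max(k,r)\ge n$.*

The two impossibility arguments are known in other settings. The central step of an additive order joins complementary alternatives (see, e.g., [9]). An order in which parities alternate forces an interaction of full order (see, e.g., [10]).

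The new part is the construction for $k=r=2$. The reflected Gray code orients each attribute by the parity of the *number* of earlier ones, which needs full degree. We use the parity of the *position* of the last earlier one. This is the linear threshold function ODD-MAX-BIT [11]. The resulting traversal is related to Sekanina's alternation of preorder and postorder [12, §7.2.1.6].

The obstruction for $k=1$ disappears on a larger domain.

**Proposition 3.** *For every $n$, some linear order over $n$ attributes with eleven values each is represented both by an acyclic CP-net and by a formula of $\mathrm{GAI}_3$.*

This is a statement about expressiveness only, since the CP-net has unbounded indegree.

## 5 Succinctness

Within the intersection, a short utility yields short statements.

**Proposition 4.** *Fix $k$ and $r$. Given $g\in\mathrm{GAI}_r$ that represents a $k$-local linear order, an equivalent formula of $k$-CP⋫ can be computed in polynomial time.*

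In $\mathrm{LIN}_{k,r}$, successors and predecessors can be found by evaluating $g$ on $O(n^k)$ neighbours. Our main tool is a converse, up to auxiliary attributes: if successors and predecessors are easy to compute, the order can be made local.

**Proposition 5.** *Fix $r$. Let $h\in\mathrm{GAI}_r$ represent a linear order on $\{0,1\}^n$, and suppose that Boolean circuits for its successor and predecessor are given. One can compute in polynomial time a formula of $\mathrm{LIN}_{2,\max(r+1,6)}$, over the $n$ original attributes and $m$ new ones, such that:*

1. *its order is a concatenation of intervals $I_a$, for $a\in\{0,1\}^n$, each of size $2^m$, arranged by increasing $h(a)$;*
2. *the last element of $I_a$ can be computed from $a$, and $a$ can be computed from any element of $I_a$, in polynomial time;*
3. *conditioning all new attributes to 0 gives the order of $h$.*

The proof uses two registers. One holds $a$, while the other attributes run through all their values, from a computation of the previous alternative to a computation of the next one. The registers then exchange roles. Alternating between two copies of a circuit is a familiar device in reductions between local search problems [13]. The additional requirement here is that all incorrect computations must lie on the path too.

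## 6 Queries

Table 1 summarizes this section. We consider the following queries from [1].

- **Comparison:** decide how two alternatives compare.
- **Top-$p$:** list the $p$ best elements of an explicitly given set.
- **Undominated check** and **undominated extract:** recognize, or find, a best alternative.
- **Cut extraction** and **cut counting:** find, or count, the alternatives strictly better than a given one.
- **Equivalence:** decide whether two formulas represent the same order.

| Query | $\mathrm{GAI}_r$, from [1] | $\mathrm{LIN}_{k,r}$ |
|---|---|---|
| comparison, top-$p$ | P | P |
| undominated check | coNP-complete | P |
| cut extraction | NP-complete | P |
| equivalence | not classified | coNP-complete |
| cut counting | #P-complete | #P-complete |
| undominated extract | NP-hard | PromiseUEOPL-complete |

*Table 1: Complexity of queries, for fixed $k\ge2$ and $r\ge6$.*

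The tractable entries follow by evaluating $g$ and computing successors.

### 6.1 Equivalence and cuts

**Proposition 6.** *For fixed $k\ge2$ and $r\ge6$, equivalence is coNP-complete for $\mathrm{LIN}_{k,r}$, and cut counting is #P-complete under Turing reductions.*

Thus one can move up the ranking one position at a time, yet computing the current position is hard.

### 6.2 Optimization

We recall the promise version of Unique End of Potential Line [14]. The input consists of circuits $S,P:\{0,1\}^q\to\{0,1\}^q$ and $\Phi:\{0,1\}^q\to\mathbb N$. It is promised that there is a *line* $v_0=0^q,v_1,\dots,v_L$, with $L\ge1$, such that:

- $P(v_0)=v_0$ and $\Phi(v_0)=0$;
- for $i<L$, we have $S(v_i)=v_{i+1}$, $P(v_{i+1})=v_i$ and $\Phi(v_i)<\Phi(v_{i+1})$;
- $S$ and $P$ fix every point outside the line.

The task is to find $v_L$. The problems that reduce to it form the class PromiseUEOPL. It contains simple stochastic games and P-matrix linear complementarity [14].

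**Proposition 7.** *For fixed $k\ge2$ and $r\ge6$, undominated extract is PromiseUEOPL-complete for $\mathrm{LIN}_{k,r}$.*

So the problem of [14] keeps its full difficulty when the line visits the whole cube, each step changes at most two bits, and the potential is an explicit polynomial of degree at most 6.

## 7 Transformations

A conditioning of a formula of $\mathrm{LIN}_{k,r}$ is a linear order representable in $\mathrm{GAI}_r$. Up to a constant in the arity, every such order arises in this way.

**Proposition 8.** *Fix $r$. Given $g\in\mathrm{GAI}_r$ that represents a linear order, one can compute in polynomial time a formula of $\mathrm{LIN}_{2,\max(r+2,6)}$ and an instantiation $u$ of its additional attributes, such that conditioning by $u$ gives the order of $g$.*

The complexity of conditioning for the full language CP is left blank in [1, Table 2]. Proposition 8 gives an unconditional lower bound.

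**Proposition 9.** *For every $q\ge1$, there is a formula of 2-CP⋫ of size polynomial in $q$ that represents a linear order and has a conditioning whose every representation in CP contains at least $2^q-1$ statements.*

## 8 Conclusion

For linear orders on arbitrarily many binary attributes, the two hierarchies first meet at $k=r=2$. From arity 6 on, their intersection expresses hard counting and optimization problems, although comparison and next-best queries remain easy.

We do not know whether these hardness results hold for arities 2 to 5. The least domain size for which CP-nets and utilities of bounded arity share linear orders on arbitrarily many attributes lies between 3 and 11. Our utilities also have densely overlapping terms, so the case of bounded treewidth remains open.

## References

1. H. Fargier, S. Mengel, J. Mengin. An extended knowledge compilation map for conditional preference statements-based and generalized additive utilities-based languages. arXiv:2102.04107.
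2. J. Goldsmith, J. Lang, M. Truszczyński, N. Wilson. The computational complexity of dominance and consistency in CP-nets. *JAIR* 33, 2008.
3. C. Boutilier, F. Bacchus, R. Brafman. UCP-networks: a directed graphical representation of conditional utilities. *UAI*, 2001.
4. R. Brafman, C. Domshlak, T. Kogan. Compact value-function representations for qualitative preferences. *UAI*, 2004.
5. K. Belahcene, C. Labreuche, N. Maudet, V. Mousseau, W. Ouerdane. Explaining robust additive utility models by sequences of preference swaps. arXiv:1502.04593.
6. A. Kaznatcheev, D. Cohen, P. Jeavons. Representing fitness landscapes by valued constraints to understand the complexity of local search. *JAIR* 69, 2020.
7. A. Kaznatcheev, W. Volgering. All ascents exponential from valued constraint graphs of pathwidth three. arXiv:2601.16156.
8. C. Boutilier, R. Brafman, C. Domshlak, H. Hoos, D. Poole. CP-nets: a tool for representing and reasoning with conditional ceteris paribus preference statements. *JAIR* 21, 2004.
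9. D. Maclagan. Boolean term orders and the root system $B_n$. *Order* 15, 1999.
10. K. Crona, A. Gavryushkin, D. Greene, N. Beerenwinkel. Inferring genetic interactions from comparative fitness data. *eLife* 6, 2017.
11. R. Beigel. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity* 4, 1994.
12. D. Knuth. *The Art of Computer Programming*, vol. 4A. Addison-Wesley, 2011.
13. A. Schäffer, M. Yannakakis. Simple local search problems that are hard to solve. *SIAM J. Comput.* 20, 1991.
14. J. Fearnley, S. Gordon, R. Mehta, R. Savani. Unique end of potential line. *JCSS* 114, 2020. arXiv:1811.03841.
15. H. Vollmer. *Introduction to Circuit Complexity*. Springer, 1999.

## A Proofs for Section 4 (Expressiveness)

**Proof of Proposition 1.** If a set of statements represents a linear order, every sanctioned pair is strictly decreasing. A step has no alternative between its ends, so it must be sanctioned by a single statement. In $k$-CP⋫, it therefore changes at most $k$ attributes.

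Conversely, write one statement for each step, with the values of the unchanged attributes as its condition. ∎

For $m\ge0$ and $x\in\{0,1\}^m$, put $x_0=1$ and $B=2^{m+2}$, and define
$$G_m(x)=\sum_{i=1}^m B^{m-i}\,x_i\,L_i(x),\qquad L_i(x)=\sum_{j=0}^{i-1}(-1)^{j+1}2^jx_j .$$

**Lemma 1.** *$G_m$ has degree at most 2, satisfies $|G_m|<2^{m(m+2)}$, and represents a 2-local linear order. For $m\ge1$, its worst alternative is $10\cdots0$ and its best is $00\cdots0$.*

*Proof.* Let $\lambda_i$ be the largest $j<i$ with $x_j=1$. Then $L_i$ is a nonzero integer with $|L_i|<2^m$, and it is positive exactly when $\lambda_i$ is odd. Summing a geometric series gives $|G_m|<B^m$.

Suppose two words first differ at position $i$. Their earlier terms agree, and their $i$-th terms differ by at least $B^{m-i}$. Their later terms differ in total by less than $2^{m+1}B^{m-i}/(B-1)$, which is less than $B^{m-i}$. Hence the first difference decides the comparison, and $x_i=1$ is preferred exactly when $\lambda_i$ is odd.

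Consider a prefix of length $i$ whose last 1 is at position $\lambda\ge0$. Its all-zero completion is its best completion if $\lambda$ is even, and its worst if $\lambda$ is odd. The opposite extreme completion writes ones until it has written one at a position whose parity differs from that of $\lambda$, and then writes zeros. So it is $100\cdots$ if $i\equiv\lambda\pmod2$ and $110\cdots$ otherwise, truncated if necessary. Taking $i=\lambda=0$ gives the worst and best alternatives.

Now let $x\prec y$ be a step whose first difference is at $i$. The suffix of $x$ after $i$ is the best completion of $x_1\cdots x_i$. The suffix of $y$ is the worst completion of $y_1\cdots y_i$. There are four cases, in which the dots stand for zeros:

| $\lambda_i$ | $i$ | $(x_i,y_i)$ | suffix of $x$ | suffix of $y$ |
|---|---|---|---|---|
| odd | odd | $(0,1)$ | $100\cdots$ | $000\cdots$ |
| odd | even | $(0,1)$ | $110\cdots$ | $100\cdots$ |
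| even | even | $(1,0)$ | $000\cdots$ | $100\cdots$ |
| even | odd | $(1,0)$ | $100\cdots$ | $110\cdots$ |

In each case the suffixes differ in at most one position. ∎

**Proof of Proposition 2.** By Proposition 1, we ask when a $k$-local linear order has a utility of arity at most $r$. If $\min(k,r)\ge2$, use $G_n$. If $k\ge n$, use $\sum_i2^ix_i$. If $r\ge n$, give the ranks of a Gray code in a single table.

For the converse, suppose first that $r=1$. Then $g(x)+g(\bar x)$ is constant, so complementation reverses the order. The two middle alternatives are therefore complementary, and $k\ge n$.

Suppose next that $k=1$, and list the alternatives as $o_1\prec\dots\prec o_{2^n}$. The parity of the number of ones alternates along this list. Hence
$$\sum_x(-1)^{x_1+\dots+x_n}g(x)=\pm\sum_{j=1}^{2^{n-1}}\big(g(o_{2j})-g(o_{2j-1})\big)\ne0 .$$
A table that omits an attribute contributes 0 to the left-hand side. So $r\ge n$. ∎

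**Proof of Proposition 3.** The values are the numbers $1,\dots,5$ and the letters H₁, H₂, H₃, L₁, L₂, L₃. An automaton with states $0,\dots,5$ reads an alternative from left to right, starting in state 0. Its transitions from state $q$ are as follows:

- a letter H leads to state 5, and a letter L leads to state 0;
- a number $e$ leads to $e-1$ if $q<e$, and to $e$ otherwise.

Compare two alternatives at their first difference, using the row of the following table for the state reached on their common prefix. This defines a linear order. The table also attaches two values $\alpha_q,\beta_q$ to each state.

| $q$ | $(\alpha_q,\beta_q)$ | values, from worst to best | resulting states |
|---|---|---|---|
| 0 | (3,1) | 3 H₁ L₁ 2 H₂ L₂ 5 H₃ L₃ 4 1 | 2 5 0 1 5 0 4 5 0 3 0 |
| 1 | (1,5) | 1 H₁ L₁ 2 H₂ L₂ 4 3 H₃ L₃ 5 | 1 5 0 1 5 0 3 2 5 0 4 |
| 2 | (3,5) | 3 H₁ L₁ 1 H₂ L₂ 4 2 H₃ L₃ 5 | 2 5 0 1 5 0 3 2 5 0 4 |
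| 3 | (1,3) | 1 H₁ L₁ 4 2 H₂ L₂ 5 H₃ L₃ 3 | 1 5 0 3 2 5 0 4 5 0 3 |
| 4 | (1,5) | 1 H₁ L₁ 3 2 H₂ L₂ 4 H₃ L₃ 5 | 1 5 0 3 2 5 0 4 5 0 4 |
| 5 | (5,3) | 5 2 H₁ L₁ 1 H₂ L₂ 4 H₃ L₃ 3 | 5 2 5 0 1 5 0 4 5 0 3 |

*Locality.* Each row $q$ has three properties:

1. its first value is $\alpha_q$, and leads to a state $q'$ with $\alpha_{q'}=\alpha_q$;
2. its last value is $\beta_q$, and leads to a state $q'$ with $\beta_{q'}=\beta_q$;
3. consecutive resulting states $q',q''$ satisfy $\beta_{q'}=\alpha_{q''}$.

By the first two properties and induction, the worst completion from state $q$ is $\alpha_q\cdots\alpha_q$ and the best is $\beta_q\cdots\beta_q$. By the third, the two ends of a step have the same suffix after their first difference. So the order is 1-local.

Take the CP-net in which the preference on each attribute is the row selected by the earlier attributes. It is acyclic, all its swaps agree with the order, and it sanctions every step. It therefore represents the order.

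*Arity.* Put $x_0=$ L₁. If $x_{i-1}$ is a letter, it determines the state before position $i$. If $x_{i-1}$ is a number $e$, let $j<i-1$ be the last position with $x_j\ne e$. The state after $x_j$ is below $e$ if $x_j$ is an L or a number below $e$, and is at least $e$ otherwise. The state before $i$ is then $e-1$ or $e$, respectively. Denote it by $Q(x_j,e)$.

For $0\le j<i\le n$, define a digit $d_{ij}\in\{0,\dots,11\}$:

- if $j=i-1$ and $x_{i-1}$ is a letter, $d_{ij}$ is the position, from 1 to 11, of $x_i$ in the row determined by that letter;
- if $j<i-1$, $x_{i-1}$ is a number and $x_j\ne x_{i-1}$, then $d_{ij}$ is the position of $x_i$ in row $Q(x_j,x_{i-1})$;
- otherwise $d_{ij}=0$.

Let $g$ be the number with these digits in base 12, listed from the most significant by increasing $i$ and then decreasing $j$. Each digit depends on at most three attributes, so $g\in\mathrm{GAI}_3$.

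Suppose two alternatives first differ at $i$. They have the same digits $d_{i'j}$ for $i'<i$, and the same digits $d_{ij}$ vanish for both. The first nonzero $d_{ij}$ is the position of $x_i$ in the correct row. Hence $g$ compares them correctly. ∎

## B Proofs for Section 5 (Succinctness)

**Proof of Proposition 4.** For each nonempty $W$ with $|W|\le k$ and each instantiation $w$ of $W$, include a statement $\alpha:w\ge\bar w$. Its condition holds on an instantiation $u$ of the other attributes exactly when $g(uw)>g(u\bar w)$. These $O(n^k)$ statements agree with $g$ and sanction every step, so they represent its order.

After moving negative terms across, each condition compares two sums of nonnegative integers, each integer being switched on by a conjunction. Iterated addition and comparison have circuits of bounded fan-in and logarithmic depth that can be constructed in polynomial time [15]. Unfolding these circuits gives formulas of polynomial size. ∎

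For a word $p\in\{0,1\}^N$, let $D_i$ be the set of words whose first difference from $p$ is at position $i$. Sort $D_i$ by increasing $G_{N-i}(u_{i+1},\dots,u_N)$. Let $\Lambda(p)$ be the list
$$p,\ D_N,\ D_{N-1},\ \dots,\ D_1 .$$

A *program* on $u_1,\dots,u_N$, with Boolean parameters $a$, gives each $u_i$ a rule. A rule is a constant, a copy or negation of one variable, or a conjunction of two variables. These variables are taken among $a,u_1,\dots,u_{i-1}$. For each $a$, exactly one word $p(a)$ obeys all the rules.

**Lemma 2.** *The list $\Lambda(p)$ is 2-local, starts with $p$ and ends with $\bar p_10\cdots0$. Let $K=6\cdot2^{N(N+2)}$. Given a program, one can compute in polynomial time an integer polynomial $F(a,u)$ of degree at most 4, with $0\le F<K^N$, such that for every $a$ the function $F(a,\cdot)$ is strictly increasing along $\Lambda(p(a))$.*

*Proof.* By Lemma 1, each $D_i$ is listed in a 2-local way, with its suffix going from $10\cdots0$ to $00\cdots0$. The step from $p$ to the single word of $D_N$ changes one attribute. The step from $D_{i+1}$ to $D_i$ is
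$$p_1\cdots p_{i-1}\;p_i\;\bar p_{i+1}\;0\cdots0\ \longrightarrow\ p_1\cdots p_{i-1}\;\bar p_i\;1\;0\cdots0 ,$$
which changes at most two. This proves the first claim.

For each $i$ we define a polynomial $e_i$ of degree at most 2, with values in $\{0,1,2,3\}$, that vanishes exactly when $u_i$ obeys its rule. For a conjunction of $v$ and $v'$, take
$$e_i=vv'-2(v+v')u_i+3u_i .$$
Any other rule is an affine function $\rho$, and we take $e_i=(u_i-\rho)^2$. Put
$$\gamma_i=2^{N(N+2)}+G_{N-i}(u_{i+1},\dots,u_N),\qquad F=\sum_{i=1}^NK^{N-i}e_i\gamma_i .$$
By Lemma 1, $\gamma_i>0$ and $e_i\gamma_i<K$. So the numbers $e_i\gamma_i$ are the digits of $F$ in base $K$.

At $u=p(a)$, all digits vanish. On $D_i$, the first $i-1$ digits vanish and $e_i$ is a positive constant. The $i$-th digit is therefore positive and strictly increasing along $D_i$. Thus $F$ increases along the whole list. It has degree at most 4, polynomially many monomials, and coefficients of $O(N^3)$ bits. ∎

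**Proof of Proposition 5.** Combine the given circuits into one, whose gates are rules of the above kinds. On input $a$, it computes the successor $a^+$ and the predecessor $a^-$. An output may be arbitrary where it is undefined. Let $c(a)$ be the word of all gate values.

The attributes are:

- two registers $A_0,A_1$ of $n$ attributes each, where $A_0$ consists of the original attributes;
- two registers $C_0,C_1$, each with one attribute per gate, in topological order;
- three further attributes $s$, $d$ and $\delta$.

Let $J(a,b)$ be the instantiation
$$\delta=0,\quad A_0=a,\quad C_0=c(a),\quad A_1=b,\quad C_1=c(b).$$

*The order.* For $\sigma,\tau\in\{0,1\}$, the *block* $(a,\sigma,\tau)$ consists of the alternatives with $s=\sigma$, $d=\tau$ and $A_\sigma=a$. The blocks partition the alternatives. The attributes that vary within a block are
$$U_\sigma=(\delta,\ C_\sigma,\ A_{1-\sigma},\ C_{1-\sigma}),$$
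taken in this order. Let $N$ be their number. Define $p_{\sigma\tau}(a)$ as the restriction to $U_\sigma$ of the following instantiation:

| $(\sigma,\tau)$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| instantiation | $J(a,a^-)$ | $J(a,a)$ | $J(a,a)$ | $J(a^+,a)$ |

Each $p_{\sigma\tau}$ is given by a program with parameters $A_\sigma$. The program sets $\delta=0$ and evaluates the circuit in $C_\sigma$. It then copies $a$, $a^-$ or $a^+$ into $A_{1-\sigma}$, and evaluates the circuit on this copy in $C_{1-\sigma}$.

Arrange the blocks by increasing $4h(a)+2\sigma+\tau$. Within a block, follow $\Lambda(p_{\sigma\tau}(a))$ if $\tau=0$, and its reverse if $\tau=1$.

*Locality.* Lemma 2 covers the steps within a block. There are three kinds of steps between blocks.

- From $(a,\sigma,0)$ to $(a,\sigma,1)$. Both ends have $A_\sigma=a$ and $U_\sigma=10\cdots0$, since both words $p_{\sigma\tau}(a)$ start with $\delta=0$. Only $d$ changes.
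- From $(a,0,1)$ to $(a,1,0)$. Both ends extend $J(a,a)$. Only $s$ and $d$ change.
- From $(a,1,1)$ to $(a^+,0,0)$. Both ends extend $J(a^+,a)$, since $(a^+)^-=a$. Only $s$ and $d$ change.

*The utility.* Let $F_{\sigma\tau}$ be the polynomial that Lemma 2 gives for $p_{\sigma\tau}$. Writing $[\cdot]$ for an indicator, set
$$g=2K^N\Big(4(1-s)\,h(A_0)+4s\,h(A_1)+2s+d\Big)+\sum_{\sigma,\tau}(-1)^\tau\,[s=\sigma]\,[d=\tau]\,F_{\sigma\tau}(A_\sigma,U_\sigma).$$
The first term is constant on each block and separates distinct blocks by at least $2K^N$. The second has absolute value below $K^N$ and orders each block as required. So $g$ represents the order, and its degree is at most $\max(r+1,6)$. Proposition 4 supplies the statements.

Finally, let $I_a$ be the union of the four blocks $(a,\sigma,\tau)$. There are $m=N+2$ new attributes, so item 1 holds. The last element of $I_a$ is $J(a^+,a)$ with $s=d=1$, and every element of $I_a$ has $A_s=a$. This gives item 2. The alternative with $A_0=a$ and all other attributes equal to 0 lies in $I_a$, which gives item 3. ∎

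## C Proofs for Section 6 (Queries)

The next lemma makes successors easy to compute, by supplying alternatives at every possible level of utility. Words are read as binary integers, most significant bit first.

**Lemma 3.** *Fix $r\ge1$. Let $\ell$ be an integer polynomial of degree at most $r$ in $y\in\{0,1\}^n$, with $0\le\ell\le2^b$. Add an attribute $z$ and a register $t$ of $b$ attributes, and put*
$$T=(1-z)\,t+z\,\ell(y),\qquad h(y,z,t)=2^{n+b+1}T+2^{b+1}y+2^bz+t .$$
*Then $h$ has degree at most $r+1$ and represents a linear order. This order is a concatenation of cells $(T,y)$, in lexicographic order. Cell $(T,y)$ lists:*

- *first, if $T<2^b$, the alternative $(y,0,T)$;*
- *then, if $\ell(y)=T$, the $2^b$ alternatives $(y,1,t)$ by increasing $t$.*

*If $\ell<2^b$ everywhere, circuits for the successor and predecessor can be built in polynomial time.*

*Proof.* The function $h$ sorts alternatives lexicographically by $(T,y,z,t)$, which gives the description of the cells. Moving within a cell, or finding its ends, requires only the evaluation of $\ell(y)$. If $\ell<2^b$, the nonempty cells are exactly those with $0\le T<2^b$. The next or previous cell is then obtained by incrementing or decrementing the pair $(T,y)$. These polynomial-time algorithms yield circuits in the standard way. ∎

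It suffices to prove the hardness results for $\mathrm{LIN}_{2,6}$.

**Proof of Proposition 6.** *Equivalence.* A pair of alternatives ranked differently certifies non-equivalence, so the query is in coNP.

For hardness, let $\psi$ be a propositional formula on $n$ variables. Apply Proposition 5 to $h(a)=a$, adding to the circuit gates that evaluate $\psi(a)$ and one final gate. Make two versions. The final gate copies $\psi(a)$ in the first, and is the constant 0 in the second.

The constructed order depends only on $h$ and on the words $p_{\sigma\tau}(a)$. If $\psi$ is unsatisfiable, these words coincide in the two versions, so the orders are equal. If $\psi(a)$ holds, block $(a,0,0)$ has different worst elements in the two versions.

*Cut counting.* Membership in #P follows from the tractability of comparison.

It is #P-hard under Turing reductions to compute the number $\nu$ of words $y\in\{0,1\}^n$ with $\ell(y)>T_0$, where $\ell(y)=\sum_iw_iy_i$ and $w_i,T_0$ are nonnegative integers. This is the subset-sum variant used in [1] for $\mathrm{GAI}_1$.

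Choose the least $b$ with $2^b>T_0+\sum_iw_i$, and apply Lemma 3. Let $a$ be the last alternative of cell $(T_0,1\cdots1)$. The number of alternatives better than $a$ is
$$R=(2^b-1-T_0)\,2^n+2^b\nu .$$
Now apply Proposition 5. Exactly $2^mR$ alternatives are better than the last element of $I_a$. One counting query therefore determines $\nu$. ∎

**Proof of Proposition 7.** *Membership.* If $0^n$ is the best alternative, return it. Otherwise take as the line all alternatives at least as good as $0^n$. Let $S$ and $P$ be the successor and predecessor within this line, and the identity wherever these are undefined. Let $\Phi=\max(0,g-g(0^n))$. These functions are computable in polynomial time and satisfy the promise. The line ends at the best alternative.

*Hardness.* Let $(S,P,\Phi)$ satisfy the promise. A point $v$ is on the line exactly when $v=0^q$ or $P(v)\ne v$. A point of the line is its end exactly when $P(S(v))\ne v$.

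Take a circuit that, on input $v$, computes $\Phi(v)$ and tests whether $v$ is on the line. Let $y=(\pi,v,c)$, where $\pi$ has one attribute per bit of $\Phi$ and $c$ has one per gate. Consider the following constraints, each on at most three attributes:

- each attribute of $c$ obeys the rule of its gate;
- each bit of $\pi$ equals the corresponding output gate;
- the output of the test is 1.

Add trivially true constraints until their number is a power of two, $2^b$. Let $\ell(y)$ be the number of satisfied constraints, which is a polynomial of degree at most 3.

Each point $v$ of the line has exactly one extension $y(v)$ with $\ell=2^b$, and other points have none. Since $\pi$ occupies the most significant bits,
$$y(v_0)<y(v_1)<\dots<y(v_L).$$

Apply Lemma 3 to obtain $h$, of degree at most 4. Its nonempty cells are all those with $T<2^b$, followed by
$$(2^b,y(v_0)),\ (2^b,y(v_1)),\ \dots,\ (2^b,y(v_L)).$$
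Within the first group of cells, we move by incrementing or decrementing $(T,y)$. Within the second, we move using $S$ and $P$. The groups meet at the known cells $(2^b-1,1\cdots1)$ and $(2^b,y(0^q))$. Hence circuits for the successor and predecessor of $h$ can be built in polynomial time.

Proposition 5 now gives a formula of $\mathrm{LIN}_{2,6}$. Its best alternative lies in $I_a$ for $a=(y(v_L),1,2^b-1)$. By item 2 of that proposition, we recover $v_L$ from it. ∎

## D Proofs for Section 7 (Transformations)

**Proof of Proposition 8.** Write $g$ as a polynomial, and let $M$ be the sum of the absolute values of its coefficients. Put $\ell=g+M$, and choose the least $b$ with $2^b>2M$.

Lemma 3 gives $h$ of degree at most $r+1$, together with circuits for its successor and predecessor. Conditioning $h$ by $z=1$ and $t=0$ sorts the words $y$ lexicographically by $(\ell(y),y)$. Since $g$ has no ties, this is the order of $g$.

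Apply Proposition 5 to $h$, and let $u$ set $z$ to 1 and all other additional attributes to 0. ∎

**Proof of Proposition 9.** By Proposition 8, it suffices to give an additive linear order of polynomial size that needs $2^q-1$ statements. Over attributes $x_1,y_1,\dots,x_q,y_q$, take
$$g=2^q\sum_{i=1}^q3^{i-1}(x_i+y_i)+\sum_{i=1}^q2^{i-1}y_i .$$
The value of $g$ determines every $y_i$ and every $x_i+y_i$, so there are no ties.

Let $I\subseteq\{1,\dots,q\}$ be nonempty, and put $Z_I=\{x_i,y_i:i\in I\}$. Consider the alternatives that vanish outside $Z_I$ and satisfy $x_i+y_i=1$ for all $i\in I$. They form an interval, sorted by the second sum. Its two middle elements $o\succ o'$ differ exactly on $Z_I$.

In any CP formula for this order, a single statement $\alpha\mid V:w\ge w'$ sanctions $(o,o')$, as in the proof of Proposition 1. Its swapped set $W$ satisfies $W\subseteq Z_I\subseteq V\cup W$.

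Suppose that $V$ contains an attribute outside $Z_I$. Setting it to 1 in $o'$ gives an alternative $o''$ such that $(o,o'')$ is also sanctioned. But $o''$ has a larger first sum than $o$, so $o''\succ o$, a contradiction.

Hence $V\cup W=Z_I$. The $2^q-1$ choices of $I$ therefore require distinct statements. ∎
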